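\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ee}{\varepsilon}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\MBB}{\mathrm{MBB}}
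\newcommand{\IB}{\mathrm{IB}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}
\title{The Gap between Information-Based Martingale Optimal Transport and Martingale Benamou--Brenier for Finitely Supported Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-based martingale optimal transport (IB-MOT), introduced by Kassis and Macrina, maximises the expected integrated volatility of a filtered arcade martingale between two convexly ordered measures on the real line. It is a constrained form of the martingale Benamou--Brenier problem (MBB). We determine the worst-case cost of the constraint over one period, when the driver and the interpolating coefficients may be tailored to the measures. Suppose that the initial measure has at most $l$ support points and the terminal measure at most $m\ge2$. For Gaussian drivers, which include all those for which IB-MOT was formulated, the worst ratio of the MBB value to the best IB-MOT value is of order $\sqrt{l+m}$. When the same objective is extended to arbitrary sample-continuous drivers, the worst ratio is of order $\sqrt l$, uniformly in $m$, and it equals $\sqrt l$ exactly for $m=2$. So no choice of driver brings IB-MOT within a universal factor of MBB, but the loss caused by the terminal measure can be removed. The drivers that remove it are non-Gaussian noises which gradually disclose their own past. For empirical measures with $l\ge2$ points each, the worst ratio is of order $\sqrt l$ for Gaussian drivers and at most of order $\sqrt{\log l}$ for arbitrary ones.
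\end{abstract}

\noindent{\bf AMS2020}: 49Q22, 60G35, 60G44, 62M20, 94A15.

\section{Introduction}
A filtered arcade martingale (FAM) joins two random variables $X_0$ and $X_1$ by estimating $X_1$ from a signal that is blurred by independent additive noise, see \cite{Arcade}. In \cite{KM}, Kassis and Macrina use FAMs to select a martingale coupling of two given measures. They show that their problem, information-based martingale optimal transport (IB-MOT), has the same objective as the martingale Benamou--Brenier problem (MBB) but fewer admissible martingales. They ask whether the solution of MBB is a FAM driven by Brownian motion, in which case nothing would be lost by the restriction.

This paper measures the loss. The construction of a FAM leaves the law of the noise free, so one may hope that a noise designed for the given measures recovers at least a fixed fraction of the MBB value. We show that this is false, and we find the best fraction that can be guaranteed. For measures supported on at most $l$ and $m\ge2$ points, it is of order $1/\sqrt{l+m}$ if the noise is Gaussian, and of order $1/\sqrt l$ if the noise is arbitrary. For arbitrary noise and $m=2$, it is exactly $1/\sqrt l$. The precise statement is Theorem \ref{main}. Section \ref{lower} gives the examples, Section \ref{upper} constructs the noises that match them, and Section \ref{empirical} treats empirical measures.

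We first collect what we need from \cite{Arcade} and \cite{KM}. We work with one arc, on the time interval $[0,1]$. Let $\mu\le_{\mathrm{cx}}\nu$ be compactly supported probability measures on $\R$ in convex order, and let $\mathcal M(\mu,\nu)$ be the set of their martingale couplings. For $X=(X_0,X_1)\sim\pi\in\mathcal M(\mu,\nu)$, we write $\pi_x$ for the law of $X_1$ given $X_0=x$.

\begin{defn}
Let $(D_t)$ be a sample-continuous real process, independent of $X$, with $\P[D_t=0]<1$ for $0<t<1$. Let $f_0,f_1,g_0,g_1$ be continuous functions on $[0,1]$ with $f_i(j)=g_i(j)=\one_{\{i=j\}}$ for $i,j\in\{0,1\}$. The randomised arcade process (RAP) with driver $(D_t)$ and these interpolating coefficients is
\begin{equation}
I_t=g_0(t)X_0+g_1(t)X_1+A_t,\qquad A_t=D_t-f_0(t)D_0-f_1(t)D_1 .
\end{equation}
Its FAM is the c\`adl\`ag martingale $M_t=\E[X_1\mid\F_t]$, where $(\F_t)$ is the usual augmentation of the filtration of $(I_t)$.
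\end{defn}

We call a RAP Gaussian if its driver is a Gaussian process. It is standard if the driver is Gauss--Markov and $f_i=g_i$ are the coefficients that make $(A_t)$ the bridge of the driver. Since $I_0=X_0$, the filtration is also generated by $X_0$ and the process $(g_1(t)X_1+A_t)$.

\begin{defn}\label{objective}
The volatility of a FAM is $\sigma_t=(\mathrm d[M]_t/\mathrm dt)^{1/2}$, where the derivative of the quadratic variation is taken almost everywhere. We set
\begin{equation}
\K_I(\pi)=\E\left[\int_0^1\sigma_t\rd t\right].
\end{equation}
\end{defn}

In \cite{KM}, IB-MOT is posed for standard RAPs, as the maximisation over $\pi$ of a weighted cumulative filtering error. By Proposition 3.3 and Remark 3.4 there, this error is $\K_I(\pi)$. For all other RAPs, Definition \ref{objective} is our extension of the objective. Our lower bounds on the loss hold even if the FAM jumps. The FAMs that we construct are continuous, with absolutely continuous quadratic variation.

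Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $(B_t)$ is a standard Brownian motion, and $Z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$. The norm of $L^2(0,\infty)$ is $\lVert\cdot\rVert_2$.

\section{Martingale Benamou--Brenier and related problems}
MBB, see \cite{BBHK} and \cite{HT}, is the problem
\begin{equation}
\MBB(\mu,\nu)=\sup\left\{\E\left[\int_0^1\sigma_t\rd t\right]:\ M_t=M_0+\int_0^t\sigma_u\rd B_u,\ M_0\sim\mu,\ M_1\sim\nu\right\},
\end{equation}
where $(M_t)$ ranges over martingales. Its solution is the stretched Brownian motion. We use the static form of the problem proved in \cite{BBHK}:
\begin{equation}\label{static}
\MBB(\mu,\nu)=\max_{\pi\in\mathcal M(\mu,\nu)}\int V(\pi_x)\,\mu(\mathrm dx),
\end{equation}
where $V(\gamma)$ is the maximum of $\E[YZ]$ over all couplings of $Y\sim\gamma$ with $Z$. The monotone coupling attains this maximum, which gives
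\begin{equation}\label{layer}
V(\gamma)=\int_\R U\big(\gamma((y,\infty))\big)\rd y,\qquad U(p):=\varphi(\Phi^{-1}(p)).
\end{equation}
The function $U$ is symmetric about $1/2$ and satisfies $U''=-1/U$. Moreover, $U(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$, so that
\begin{equation}\label{Ubounds}
c\,p\sqrt{\log(1/p)}\le U(p)\le C\,p\sqrt{\log(1/p)},\qquad 0<p\le1/2.
\end{equation}
Its role in maximising the variation of a $[0,1]$-valued martingale goes back to Mertens and Zamir \cite{MZ}.

On the filtering side, the FAM driven by Brownian motion is the price process of Brody, Hughston and Macrina \cite{BHM}. Backhoff, Beiglb\"ock, Bifronte and Ley \cite{BBBL} study it under the name F\"ollmer martingale. They observe that, for any constant volatility of the driver, it is a time change of the filter behind Eldan's stochastic localisation \cite{Eldan}. The error of that filter is the minimum mean-square error
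\begin{equation}
\cE_\gamma(s)=\E\big[\var[Y\mid sY+B_s]\big],\qquad Y\sim\gamma\text{ independent of }(B_s).
\end{equation}
This function is continuous and at most $\min(\var[Y],1/s)$. For a coupling, we put $\cE_\pi=\int\cE_{\pi_x}\,\mu(\mathrm dx)$.

The closest quantitative result that we know is due to Khribch and Ch\'erief-Abdellatif \cite[Theorem 1]{KC}, following Zadik \cite{Zadik}:
\begin{equation}\label{area}
\frac12\int_0^\infty\frac{\cE_\gamma(s)}{2\sqrt s}\rd s\le V(\gamma)\le\sqrt2\int_0^\infty\frac{\cE_\gamma(s)}{2\sqrt s}\rd s .
\end{equation}
Thus, a weighted filtering error is comparable to the MBB objective, which might suggest that a suitable IB-MOT problem is too. However, a standard RAP has only one unit of time to spend, and this forces its weight to be square-integrable, see Proposition \ref{gauss}. The weight in Eq.~(\ref{area}) is not. Our proofs do not use Eq.~(\ref{area}).

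Non-Gaussian observation models appear in two related works. Liu and Zadik \cite{LZ} use Cauchy noise to study suprema of Bernoulli processes. Campbell and Engelund \cite{CE} realise a given autonomous martingale diffusion on $[0,1]$ as the posterior of a binary experiment. Our setting imposes two further constraints on such an experiment: it must arise from additive noise, and the same noise must serve every value of $X_0$.

\section{Formulation of the problem and properties}
\begin{defn}
Let $\IB(\mu,\nu)$ be the supremum of $\K_I(\pi)$ over all $\pi\in\mathcal M(\mu,\nu)$ and all RAPs. Let $\IB_G(\mu,\nu)$ be the same supremum restricted to Gaussian RAPs. For $l\ge1$ and $m\ge2$, the worst-case ratios are
\begin{equation}
\rho(l,m)=\sup\frac{\MBB(\mu,\nu)}{\IB(\mu,\nu)},\qquad
\rho_G(l,m)=\sup\frac{\MBB(\mu,\nu)}{\IB_G(\mu,\nu)},
\end{equation}
where the suprema run over all distinct $\mu\le_{\mathrm{cx}}\nu$ that are supported on at most $l$ and $m$ points, respectively.
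\end{defn}

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $l\ge1$ and $m\ge2$,
\begin{enumerate}
\item $\rho(l,2)=\sqrt l$,
\item $\sqrt l\le\rho(l,m)\le C\sqrt l$,
\item $\max\big(\sqrt l,\sqrt{(m-1)/2}\,\big)\le\rho_G(l,m)\le C\sqrt{l+m}$.
\end{enumerate}
The value of $\rho_G$ does not change if only standard RAPs are allowed.
\end{thm}

The proof is completed at the end of Section \ref{upper}. We begin by optimising over Gaussian RAPs.

\begin{prop}\label{gauss}
For every $\pi\in\mathcal M(\mu,\nu)$, the supremum of $\K_I(\pi)$ over Gaussian RAPs and its supremum over standard RAPs are both equal to $\lVert\cE_\pi\rVert_2$.
\end{prop}
\begin{proof}
Let $(A_t)$ be Gaussian. We may assume that it is centred. Let $\mathcal H_t$ be the closed linear span of $(A_u)_{u\le t}$. If there is $\zeta_t\in\mathcal H_t$ with $\E[\zeta_tA_u]=g_1(u)$ for all $u\le t$, we put $s(t)=\E[\zeta_t^2]$. Otherwise, we put $s(t)=\infty$.

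If $s(t)=\infty$, the Riesz representation theorem shows that there are finite combinations with $u_i\le t$ and $\sum c_ig_1(u_i)=1$ for which $\sum c_iA_{u_i}$ has arbitrarily small variance. Then $M_t=X_1$. If $s(t)<\infty$, the Cameron--Martin theorem shows that the law of $X_1$ given $(I_u)_{u\le t}$ is proportional to
\[
\exp\big(y\,(s(t)X_1+\zeta_t)-y^2s(t)/2\big)\,\pi_{X_0}(\mathrm dy).
\]
For $u<t$, the variable $\zeta_u$ is the projection of $\zeta_t$ onto $\mathcal H_u$. So $s$ is non-decreasing, and $(\zeta_t)$ is distributed as $(B_{s(t)})$. Hence $(M_t)$ has the law of $(\widetilde M_{s(t+)})$, where $\widetilde M_s=\E[X_1\mid X_0,\,sX_1+B_s]$ and $\widetilde M_\infty=X_1$.

The filtering equation gives $\mathrm d\langle\widetilde M\rangle_s=v_s^2\rd s$, where $v_s$ is the corresponding conditional variance. The quadratic variation of the time-changed process differs from $\langle\widetilde M\rangle_{s(t+)}$ by an absolutely convergent sum of jumps, whose derivative vanishes almost everywhere. Therefore
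\begin{equation}\label{clock}
\K_I(\pi)=\int_{\{s<\infty\}}\cE_\pi(s(t))\sqrt{s'(t)}\rd t
\le\left(\int_{\{s<\infty\}}\cE_\pi(s(t))^2s'(t)\rd t\right)^{1/2}\le\lVert\cE_\pi\rVert_2 .
\end{equation}

Conversely, let $w$ be a smooth positive function on $[0,\infty)$ with $\lVert w\rVert_2=1$, proportional to $1/(1+s)$ for large $s$. Let $s(t)$ be the inverse of $s\mapsto\int_0^sw^2$, and put $H=s/(1+s)$. This is a smooth increasing bijection of $[0,1]$. The RAP with $D_t=B_{H(t)}$, $f_1=g_1=H$ and $f_0=g_0=1-H$ is standard, and its clock is $H/(1-H)=s$. By the equality in Eq.~(\ref{clock}), $\K_I(\pi)=\int_0^\infty\cE_\pi\,w\rd s$. Such $w$ approximate every non-negative unit vector of $L^2(0,\infty)$, which proves the claim.
\end{proof}

\begin{rem}
The Brownian bridge corresponds to $w(s)=1/(1+s)$. When the measures are dilated, its IB-MOT value grows at most logarithmically, while the MBB value grows linearly. This is why we allow the RAP to depend on $(\mu,\nu)$.
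\end{rem}

We need two estimates. The first locates the mass that is responsible for $V(\gamma)$.

\begin{lem}\label{orlicz}
Let $Y\sim\gamma$ be bounded and non-constant with median $0$, and let $V=V(\gamma)$. Then
\begin{equation}
\E|Y|\le2V,\qquad\E\Big[|Y|\sqrt{\log_+(4|Y|/V)}\Big]\ge V/4 .
\end{equation}
\end{lem}
\begin{proof}
By concavity, $U(p)\ge2U(1/2)\min(p,1-p)\ge\min(p,1-p)/2$. Eq.~(\ref{layer}) then gives the first bound. For the second, we use
\[
|yz|\le2|y|\sqrt{\log_+(4|y|/V)}+\tfrac14V|z|\,\e^{z^2/4},
\]
which holds because $|z|>2\sqrt{\log_+(4|y|/V)}$ implies $|y|\le V\e^{z^2/4}/4$. We take expectations under the optimal coupling and note that $\E[|Z|\e^{Z^2/4}]=4/\sqrt{2\pi}<2$.
\end{proof}

\begin{lem}\label{twopoint}
Let $\gamma$ put masses $p\in(0,1/2]$ and $1-p$ on two points at distance $a$. Then $\cE_\gamma(s)\ge a^2p/6$ for $s\le a^{-2}\log(1/p)$, and $\lVert\cE_\gamma\rVert_2\ge cV(\gamma)$.
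\end{lem}
\begin{proof}
Let $P$ be the posterior probability of the atom of mass $p$, and let $\E_1$ denote expectation given that atom. Then $\cE_\gamma(s)=a^2\E[P(1-P)]=a^2p\,\E_1[1-P]$. Under $\E_1$, the odds $P/(1-P)$ are distributed as $\frac p{1-p}\exp(a^2s/2+a\sqrt sZ)$. For the stated values of $s$, they are at most $2$ on $\{Z\le0\}$, so $\E_1[1-P]\ge1/6$. The second claim follows from $V(\gamma)=aU(p)$ and Eq.~(\ref{Ubounds}).
\end{proof}

Finally, $\cE_\gamma(s)$ is an infimum, over estimators, of non-negative linear functionals of $\gamma$. This gives the familiar concavity property, see \cite{WV}, in the form
\begin{equation}\label{concave}
\gamma\ge\int\gamma_a\,\lambda(\mathrm da)\quad\Longrightarrow\quad\cE_\gamma\ge\int\cE_{\gamma_a}\,\lambda(\mathrm da).
\end{equation}
We combine it with the following bound for non-negative functions $F_1,\ldots,F_n$:
\begin{equation}\label{positive}
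\Big\lVert\sum_aF_a\Big\rVert_2\ge\Big(\sum_a\lVert F_a\rVert_2^2\Big)^{1/2}\ge\frac1{\sqrt n}\sum_a\lVert F_a\rVert_2 .
\end{equation}

\section{Lower bounds}\label{lower}
The first obstruction uses only that the noise is independent of $X$. Observers who start from different values of $X_0$ then receive the same evidence about $X_1$, although they need it at different speeds. For $p\in(0,1)$ and $u\in[0,1]$, let
\[
d_p(u)=pu+(1-p)(1-u),\qquad h_p(u)=\frac{p(1-p)}{d_p(u)},\qquad\eta(\mathrm du)=\frac{2\min(u,1-u)}u\rd u .
\]

\begin{prop}\label{alldrivers}
Let $\mu=\sum_{k=1}^lw_k\delta_{p_k}$ with $p_k\in(0,1)$, and let $\nu$ be the measure on $\{0,1\}$ with the same mean. Then $\IB(\mu,\nu)\le\lVert h\rVert_{L^2(\eta)}$, where $h=\sum_kw_kh_{p_k}$.
\end{prop}
\begin{proof}
There is only one martingale coupling $\pi$. Fix any RAP. For $y\in\{0,1\}$, let $\Q_y$ be the law of the path $(g_1(t)y+A_t)$, and put $\Q=(\Q_0+\Q_1)/2$. Let $(2\xi_t)$ be the c\`adl\`ag density process of $\Q_1$ with respect to $\Q$. Then $(\xi_t)$ is a $[0,1]$-valued $\Q$-martingale with mean $1/2$, and $\xi_1\in\{0,1\}$.

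Given $X_0=p$, the observed path has law $p\Q_1+(1-p)\Q_0$. This law is equivalent to $\Q$, with density process $2d_p(\xi_t)$. By Bayes' formula, $M_t=p\xi_t/d_p(\xi_t)$. The derivative of $u\mapsto pu/d_p(u)$ is $p(1-p)/d_p(u)^2$. So, with $z_t=(\mathrm d[\xi]_t/\mathrm dt)^{1/2}$, It\^o's formula gives $\sigma_t=p(1-p)z_t/d_p(\xi_t)^2$ almost everywhere. Summing over the atoms of $\mu$,
\[
\K_I(\pi)=2\,\E_\Q\left[\int_0^1h(\xi_t)z_t\rd t\right].
\]
Let $L^u$ be the local time of $(\xi_t)$ at level $u$ and time $1$. By the occupation times formula, $\int_0^1F(\xi_t)z_t^2\rd t\le\int_0^1F(u)L^u\rd u$ for every Borel $F\ge0$. In particular, $z_t=0$ almost everywhere on $\{\xi_t=0\}$. The jump terms in the Meyer--Tanaka formula are non-negative, so
\[
\E_\Q[L^u]\le\E_\Q|\xi_1-u|-\E_\Q|\xi_0-u|\le\tfrac12-\big|\tfrac12-u\big|=\min(u,1-u).
\]
See \cite[Section IV.7]{Protter} for both formulae. Since $\E_\Q[2\xi_t]=1$, the Cauchy--Schwarz inequality yields
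\[
\K_I(\pi)^2\le\E_\Q\left[\int_0^12\xi_t\rd t\right]\E_\Q\left[\int_0^1\frac{2h(\xi_t)^2}{\xi_t}\one_{\{\xi_t>0\}}z_t^2\rd t\right]\le\int_0^1h^2\rd\eta .\qedhere
\]
\end{proof}

\begin{ex}\label{exl}
We show that $\rho(l,2)\ge\sqrt l$. Let $q\le p\le1/4$ and write $v=1-u$, so that $d_p=p+(1-2p)v$. For $v\ge1/2$, we have $h_ph_q\le4pq$. For $v\le1/2$, the density of $\eta$ is $2v/(1-v)\le2v(1+2v)$, and $v/d_q\le1/(1-2p)$. Hence
\[
\int h_ph_q\rd\eta\le pq\left(4+\frac2{1-2p}\int_0^{1/2}\frac{1+2v}{p+(1-2p)v}\rd v\right)=(2+o(1))\,pq\log(1/p)
\]
as $p\to0$, uniformly in $q\le p$. Equivalently,
\[
\int\frac{h_p}{U(p)}\,\frac{h_q}{U(q)}\rd\eta\le(1+o(1))\sqrt{\frac{\log(1/p)}{\log(1/q)}} .
\]
Take $p_k=\exp(-n^k)$ and $w_k=\lambda/U(p_k)$ for $k=1,\ldots,l$, where $\lambda$ normalises the weights. As $n\to\infty$, the functions $h_{p_k}/U(p_k)$ have norms at most $1+o(1)$, and their mutual scalar products tend to $0$. By Eq.~(\ref{static}) and Proposition \ref{alldrivers},
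\[
\MBB(\mu,\nu)=\lambda l,\qquad\IB(\mu,\nu)\le\lambda\big(\sqrt l+o(1)\big).
\]
\end{ex}

\begin{rem}
The pairs in Example \ref{exl} are irreducible, since their martingale coupling charges every pair of atoms. For $l\ge2$ and large $n$, their stretched Brownian motion is therefore not equal in law to a FAM, whatever the driver. In particular, the answer to Item 1 in \cite[Remark 3.10]{KM} is negative.

The example also affects the proof of \cite[Proposition 3.8]{KM}. That proof identifies $\inf_\pi\E[(X_1-W_1)^2]$, where $(W_t)$ is the innovations process, with the infimum obtained by coupling $X_1$ and $W_1$ monotonically given $X_0$. Since $W_1$ is standard Gaussian given $X_0$, this would give $\sup_\pi\K_I(\pi)=\MBB(\mu,\nu)$, so the identity fails in general. We neither use nor dispute the existence and uniqueness statement itself.
\end{rem}

The second obstruction is specific to Gaussian drivers, which resolve the spatial scales of $X_1$ one after the other.

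\begin{ex}\label{exm}
We show that $\rho_G(1,m)\ge\sqrt{(m-1)/2}$. Let $E$ be an event of probability $p<1/2$, and put $a=1/U(p)$. Suppose that, for some $y$, we have $Y\ge y+a$ on $E$ and $Y\le y$ off $E$. The best threshold test for $E$ based on $sY+B_s$ has error probability at most
\[
\int_\R\min\big(p\,\varphi(z-a\sqrt s),(1-p)\varphi(z)\big)\rd z\le\sqrt p\,\e^{-a^2s/8},
\]
where we bounded the minimum by the geometric mean. The test that never declares $E$ has error probability $p$. Therefore
\begin{equation}\label{psi}
\E\big[\var[a\one_E\mid sY+B_s]\big]\le\psi_p(s):=a^2\min\big(p,\sqrt p\,\e^{-a^2s/8}\big).
\end{equation}
The two terms in the minimum agree at $s=4a^{-2}\log(1/p)$. So, as $p\to0$,
\[
\int_0^\infty\psi_p\rd s=p\big(4\log(1/p)+8\big)\to0,\qquad
\lVert\psi_p\rVert_2^2=a^2p^2\big(4\log(1/p)+4\big)\to2 .
\]
Each $\psi_p$ is bounded. Given $n$ and $\ee>0$, we can thus choose $p_1>\cdots>p_n$, one after the other, such that
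\begin{equation}\label{separated}
\lVert\psi_{p_k}\rVert_2^2\le2+\ee,\qquad\int_0^\infty\psi_{p_j}\psi_{p_k}\rd s\le\ee\quad\text{for }j\ne k .
\end{equation}
Let $n=m-1$ and $a_k=1/U(p_k)$. Take events $E_1\supset\cdots\supset E_n$ with $\P[E_k]=p_k$. Let $\nu$ be the law of $Y=\sum_ka_k\one_{E_k}$, and let $\mu$ be the point mass at its mean. Then $\nu$ has $m$ atoms, and $\MBB(\mu,\nu)=V(\nu)=n$ by Eq.~(\ref{layer}). The triangle inequality and Eq.~(\ref{psi}) give $\cE_\nu\le(\sum_k\sqrt{\psi_{p_k}})^2$. By Proposition \ref{gauss},
\[
\IB_G(\mu,\nu)\le\Big\lVert\sum_k\psi_{p_k}\Big\rVert_2+\sum_{j\ne k}\Big\lVert\sqrt{\psi_{p_j}\psi_{p_k}}\Big\rVert_2\le\sqrt{2n+n^2\ee}+n^2\sqrt\ee .
\]
Letting $\ee\to0$ proves the claim.
\end{ex}

\section{Matching constructions}\label{upper}
We start with Gaussian drivers. A coupling may involve as many as $lm$ pairs of atoms, so we first replace it by one that is built from few two-point laws.

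\begin{prop}\label{gaussupper}
It holds that $\rho_G(l,m)\le C\sqrt{l+m}$.
\end{prop}
\begin{proof}
We claim that every finitely supported law $\gamma$ is a finite mixture $\sum_a\lambda_a\gamma_a$ of laws with at most two atoms, with $\sum_a\lambda_aV(\gamma_a)\ge cV(\gamma)$. The means of the $\gamma_a$ are allowed to differ. We may assume that $V=V(\gamma)>0$ and that $Y\sim\gamma$ has median $0$. By Lemma \ref{orlicz}, after a reflection if necessary,
\[
\E\big[Y\sqrt{\log(4Y/V)};\,Y>V/4\big]\ge V/8 .
\]
Let $\gamma_-\le2\gamma$ be the law of $Y$ given $Y\le0$. For atoms $y>V/4$ and $y'\le0$, we give the measure $\delta_y+(4y/V)\delta_{y'}$ the weight $\gamma(\{y\})\gamma_-(\{y'\})/16$. Since $\E|Y|\le2V$, the weighted sum of these measures is at most $\gamma$. We fill the remainder with point masses. The measure $\delta_y+(4y/V)\delta_{y'}$ is $1/p$ times a two-point law whose smaller mass is $p=1/(1+4y/V)$. Per unit weight, it contributes $(y-y')U(p)/p\ge c\,y\sqrt{\log(4y/V)}$, by Eq.~(\ref{Ubounds}). Summing proves the claim.

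Apply the claim to each $\pi_x$, where $\pi$ is optimal in Eq.~(\ref{static}). This gives
\[
\pi=\sum_a\lambda_a\,\delta_{x_a}\otimes\gamma_a,\qquad\sum_a\lambda_aV(\gamma_a)\ge c\,\MBB(\mu,\nu).
\]
The two marginals, the martingale conditions and the sum $\sum_a\lambda_aV(\gamma_a)$ are described by at most $n=2l+m+1$ linear functionals of $(\lambda_a)$. By Carath\'eodory's theorem for cones, there are weights $\lambda'_a\ge0$, at most $n$ of them non-zero, for which all these functionals keep their values. They define a coupling $\pi'\in\mathcal M(\mu,\nu)$. By Eqs.~(\ref{concave}) and (\ref{positive}) and Lemma \ref{twopoint},
\[
\lVert\cE_{\pi'}\rVert_2\ge\frac1{\sqrt n}\sum_a\lambda'_a\lVert\cE_{\gamma_a}\rVert_2\ge\frac c{\sqrt n}\,\MBB(\mu,\nu).
\]
Proposition \ref{gauss} concludes the proof.
\end{proof}

To go beyond Gaussian drivers, we first let the observer see $X_1+N$, where $N$ is Gaussian. Afterwards, the noise emits signals about $N$. These signals are independent of $X$, but they are informative about $X_1$ to someone who knows $X_1+N$. The next lemma shows that a single real-valued RAP can carry any finite number of them.

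\begin{lem}\label{leak}
Let $S>0$ and $0<\ee<1/2$. For $t\in[\ee,1-\ee]$, let $\Psi_t(z,o)\in\R^d$ be a bounded measurable function of $t$, of $z\in\R$ and of a continuous $\R^d$-valued path $o$ up to time $t$. There is a RAP with the following properties, for every compactly supported martingale coupling.
\begin{enumerate}
\item There is an $\F_\ee$-measurable variable $T=X_1+N$, with $N\sim\mathcal N(0,S^2)$ independent of $X$. The law of $X_1$ given $\F_\ee$ is its law given $(X_0,T)$.
\item On $[\ee,1-\ee)$, the filtration is generated by $\F_\ee$ and a process $(O_t)$ with $O_\ee=0$ and $\mathrm dO_t=\Psi_t(T-X_1,O)\rd t+\mathrm d\mathbf B_t$. Here $(\mathbf B_t)$ is a $d$-dimensional Brownian motion independent of $(X,\F_\ee)$.
\item The FAM is continuous with absolutely continuous quadratic variation. On $[\ee,1-\ee)$, its volatility is the Euclidean norm
\begin{equation}\label{vol}
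\sigma_t=\big|\cov[X_1,\Psi_t(T-X_1,O)\mid\F_t]\big| .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
We construct $(A_t)$ independently of $X$, with $A_0=A_1=0$, and we take $D=A$, $f_1=g_1$ and $f_0=g_0=1-g_1$.

On $[0,\ee]$, let $g_1(t)=t/(2\ee)$ and $A_t=SB_t/(2\sqrt\ee)$. Put $N=2A_\ee$. Then $T=2I_\ee-X_0$. The first property holds because the endpoint of a Brownian motion is sufficient for its constant drift.

On $[\ee,1-\ee]$, let $(O_t)$ be a weak solution of $\mathrm dO_t=\Psi_t(N,O)\rd t+\mathrm d\mathbf B_t$, which exists by Girsanov's theorem. Define
\[
\Xi^1=O^1,\qquad\Xi^i_t=\int_\ee^t\big(2+\tanh\Xi^{i-1}_u\big)\rd O^i_u\quad\text{for }i=2,\ldots,d .
\]
The quadratic variation of $\Xi^i$ up to time $t$ determines $\Xi^{i-1}$ up to time $t$. We then recover $O^i=\int(2+\tanh\Xi^{i-1})^{-1}\rd\Xi^i$. By induction, $\Xi^d$ and $O$ generate the same augmented filtration. We set $g_1=1/2$ and $A_t=A_\ee+\Xi^d_t$. Then $I_t-I_\ee=\Xi^d_t$, which gives the second property. The filtering equation for a constant signal, see \cite[Chapter 8]{LS}, reads $\mathrm dM_t=\cov[X_1,\Psi_t(T-X_1,O)\mid\F_t]\cdot\mathrm d\mathbf W_t$, with a $d$-dimensional innovations Brownian motion $(\mathbf W_t)$. This gives Eq.~(\ref{vol}).

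On $[1-\ee,1]$, write $u=(t-1+\ee)/\ee$. Let $g_1=(1+u)/2$ and $A_t=(1-u)A_{1-\ee}+\beta_u$, where $(\beta_u)$ is an independent Brownian bridge. Then $I_t=(1-u)I_{1-\ee}+uX_1+\beta_u$. On the first and last intervals, the FAM is thus a smoothly time-changed Gaussian filter, and it tends to $X_1$ as $t\to1$. This completes the third property.
\end{proof}

For a two-point terminal measure, we obtain the exact constant. Each atom of $\mu$ has a preferred clock, that of its stretched Brownian motion. We run one binary experiment on a weighted average of these clocks.

\begin{prop}\label{exact}
Let $\mu=\sum_{k=1}^lw_k\delta_{p_k}$ with $p_k\in[0,1]$, and let $\nu$ be the measure on $\{0,1\}$ with the same mean. Then
\begin{equation}
\IB(\mu,\nu)\ge\Big(\sum_kw_k^2\,U(p_k)^2\Big)^{1/2}\ge\frac{\MBB(\mu,\nu)}{\sqrt l}.
\end{equation}
\end{prop}
\begin{proof}
The second inequality is the Cauchy--Schwarz inequality. For the first, we discard the indices with $w_kU(p_k)=0$. Let $\alpha_k$ be proportional to $w_k^2U(p_k)^2$, with $\sum_k\alpha_k=1$. Put
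\[
P_p(x)=\frac{p\e^x}{p\e^x+1-p},\qquad r_k=\left(\frac{P_{p_k}(1-P_{p_k})}{U(P_{p_k})}\right)^2 .
\]

Consider first an auxiliary experiment on $[0,1]$. A state $\theta\in\{0,1\}$ is observed through $\mathrm dO_t=a_t\theta\rd t+\mathrm dB_t$, where
\[
\mathrm dx_t=a_t\rd O_t-\tfrac12a_t^2\rd t,\qquad
\mathrm du^k_t=-a_t^2r_k(x_t)u^k_t\rd t,\qquad
a_t=\Big(\sum_k\alpha_kr_k(x_t)u^k_t\Big)^{-1/2},
\]
with $x_0=0$ and $u^k_0=1$. We run this system until $\tau=\inf\{t:|x_t|=n\}\wedge(1-1/n)$, and we put $a_t=0$ afterwards. Up to time $\tau$, we have $0<u^k_t\le1$ and $\sum_k\alpha_ku^k_t=1-t\ge1/n$. So the coefficients are bounded and Lipschitz on the region visited, and $(a_t)$ is a bounded non-anticipating functional of $(O_t)$.

The process $(x_t)$ is the log-likelihood ratio. Under the prior $\P[\theta=1]=p$, the posterior $P_t=P_p(x_t)$ is a martingale with volatility $a_tP_t(1-P_t)$. Let $J(p)$ be the expected integral of this volatility. By bounded convergence, $J$ is continuous.

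Take $p=p_k$. By It\^o's formula and $U''=-1/U$, the process $\sqrt{u^k_t}\,U(P_t)$ has drift $-a_t^2r_k(x_t)\sqrt{u^k_t}\,U(P_t)$. Since $a_t^2\alpha_kr_k(x_t)u^k_t\le1$, we also have
\[
a_tP_t(1-P_t)=a_t\sqrt{r_k(x_t)}\,U(P_t)\ge\sqrt{\alpha_k}\;a_t^2r_k(x_t)\sqrt{u^k_t}\,U(P_t).
\]
Hence
\[
J(p_k)\ge\sqrt{\alpha_k}\,\Big(U(p_k)-\E\big[\sqrt{u^k_\tau}\,U(P_\tau)\big]\Big).
\]
The last expectation tends to $0$ as $n\to\infty$, because either $|x_\tau|=n$ or $u^k_\tau\le1/(n\alpha_k)$.

We now turn the experiment into a RAP. Let $(\tilde a_t)$ be the functional $(a_t)$, transferred to $[\ee,1-\ee]$ by Brownian scaling. We apply Lemma \ref{leak} with one coordinate for each integer $|i|\le i_0$, and with
\[
\Psi^i_t(z,o)=\tilde a_t(o^i)\,\one_{\{z<i\}} .
\]
Given $T$, the indicator $\one_{\{T-X_1<i\}}$ depends on $X_1\in\{0,1\}$ only for $i=\lfloor T\rfloor$, in which case it equals $X_1$. So, given $\F_\ee$, this coordinate is the auxiliary experiment with prior $M_\ee$. The other coordinates are independent of it and of $X_1$. It follows that
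\[
\K_I(\pi)\ge\sqrt{1-2\ee}\;\E\big[J(M_\ee);\ |\lfloor T\rfloor|\le i_0\big].
\]
As $S\to\infty$, we have $M_\ee\to X_0$ in probability. We let $i_0\to\infty$, $S\to\infty$, $\ee\to0$ and $n\to\infty$, in this order. This yields $\IB(\mu,\nu)\ge\sum_kw_k\sqrt{\alpha_k}\,U(p_k)$, which is the claim.
\end{proof}

For a general terminal measure, we must overcome Example \ref{exm}. We do so by revealing weak periodic signals at many spatial scales simultaneously. The signals are random Fourier features in the sense of \cite{RR}. The analysis uses the classical cumulative-sum estimate of a change point, see \cite{Hinkley}.

\begin{prop}\label{general}
Let $\mu$ be finitely supported, let $\nu$ be compactly supported, and let $\pi\in\mathcal M(\mu,\nu)$. Let $j_1>\cdots>j_n$ be integers, and let $\mathcal X$ be the set of atoms $x$ of $\mu$ with $V(\pi_x)>0$ and $\lfloor\log_2V(\pi_x)\rfloor\in\{j_1,\ldots,j_n\}$. Then there is a RAP with
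\begin{equation}
\K_I(\pi)\ge\frac c{\sqrt n}\int_{\mathcal X}V(\pi_x)\,\mu(\mathrm dx).
\end{equation}
\end{prop}
\begin{proof}
We may assume that $\mathcal X$ is not empty. Let $r\ge1$ be an absolute integer constant, to be fixed in Step 6, and let $R=4^{r+1}$. When an atom $x\in\mathcal X$ is under consideration, we condition on $X_0=x$. We then write $Y$ for $X_1$ minus a fixed median of $\pi_x$, $\gamma$ for the law of $Y$, $V=V(\gamma)$ and $j=\lfloor\log_2V\rfloor$. We call $x$ heavy if
\begin{equation}\label{heavy}
\E\big[|Y|\sqrt{\log(4|Y|/V)};\,|Y|>RV\big]\ge V/8,
\end{equation}
and light otherwise. One of the two types carries at least half of $\int_{\mathcal X}V(\pi_x)\,\mu(\mathrm dx)$, so it suffices to find one RAP for each type.

\medskip\noindent\emph{Step 1: light atoms.}
In this step, $c_r>0$ denotes constants that depend only on $r$. If $x$ is light, Lemma \ref{orlicz} gives $\P[V/4<|Y|\le RV]\ge1/(8R\sqrt{\log4R})$. After a reflection, we may assume that $\P[V/4<Y\le RV]\ge c_r$. By Markov's inequality, $\P[-8V\le Y\le0]\ge1/4$. So $\gamma$ dominates $c_r$ times a mixture of two-point laws with equal masses and with gaps in $[V/4,(R+8)V]$. By Eq.~(\ref{concave}) and Lemma \ref{twopoint},
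\[
\cE_{\pi_x}(s)\ge c_r2^jV(\pi_x)\qquad\text{for }s\le c_r4^{-j}.
\]
Integrate this over the light atoms with a given $j$. The resulting function has $L^2$-norm at least $c_r$ times the integral of $V(\pi_x)$ over those atoms. Eq.~(\ref{positive}) and Proposition \ref{gauss} now provide a standard RAP with the required bound for the light atoms.

\medskip\noindent\emph{Step 2: the driver for heavy atoms.}
Let $S$ be the diameter of the support of $\nu$, so that $|Y|\le S$. Choose an integer $j_0>j_1$ with $2^{j_0}>S$, and define the bands
\[
\cB_q=\{k\in\mathbb Z:\ j_q+r\le k<j_{q-1}+r\},\qquad q=1,\ldots,n .
\]
For each $k$ in a band and each $b\in\{1,2,3\}$, let $\omega_{k,b}$ be exponentially distributed with mean $2^{-k}$, independently of everything else. These frequencies are parameters of the RAP and are known to the observer. All expectations below include an average over them. Some deterministic choice then does at least as well as the average.

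Let $\kappa^2=1/120$. Divide $[1/4,3/4]$ into $2n$ consecutive windows of length $\delta=1/(4n)$. We apply Lemma \ref{leak} with this $S$, with $\ee=1/4$, and with one complex coordinate, that is, two real ones, for each pair $(k,b)$. For $k\in\cB_q$, the coordinates $(k,1)$ and $(k,2)$ are active in window $2q-1$, and the coordinate $(k,3)$ is active in window $2q$. The drift of a coordinate is $\kappa\delta^{-1/2}\exp(-\ii\omega_{k,b}z)$ while it is active, and $0$ otherwise.

Here $z=T-X_1$. The observer knows $T$ and $X_0$, and can therefore rotate each coordinate so that its drift becomes $\kappa\delta^{-1/2}\exp(\ii\omega_{k,b}Y)$. The rotated increment over the active window, divided by $\sqrt\delta$, is
\[
O_{k,b}=\kappa\,\e^{\ii\omega_{k,b}Y}+G_{k,b}.
\]
The $G_{k,b}$ are independent standard Gaussian vectors in $\mathbb C=\R^2$, and they are independent of $X$, $T$ and the frequencies.

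\medskip\noindent\emph{Step 3: a lower bound on the volatility.}
Fix a heavy atom, with $j=j_Q$. Fix $q\le Q$ and a time $t$ in window $2q$. We estimate the scale and the sign of $Y$ from the earlier windows. Put $\xi_k=\operatorname{Re}O_{k,1}-\kappa/2$. Let $\hat k$ minimise the partial sum $\xi_{j_q+r}+\cdots+\xi_k$ over $k\in\cB_1\cup\cdots\cup\cB_q$, and define
\[
\hat s=\operatorname{sgn}\operatorname{Im}O_{\hat k,2},\qquad
\hat\cB=\{k\in\cB_q:k\le\hat k\},\qquad
\phi(y)=|\hat\cB|^{-1/2}\sum_{k\in\hat\cB}\big(1-\cos\omega_{k,3}y\big).
\]
The set $\hat\cB$ is not empty, $\phi\ge0$, and all three objects are $\F_t$-measurable. Taking the scalar product of the covariance vector in Eq.~(\ref{vol}) with a unit vector gives $\sigma_t\ge\kappa\delta^{-1/2}\,\hat s\,\cov[Y,\phi(Y)\mid\F_t]$. If $\gamma_t$ denotes the law of $Y$ given $\F_t$, it follows that
\begin{equation}\label{split}
\E[\sigma_t]\ge\frac\kappa{\sqrt\delta}\left(\E\big[\hat s\,Y\phi(Y)\big]-\E\Big[|Y|\int\phi\rd\gamma_t\Big]\right).
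\end{equation}

\medskip\noindent\emph{Step 4: the first term.}
Let $N_q(y)$ be the number of $k\in\cB_q$ with $2^k\le|y|$. We show that
\begin{equation}\label{gain}
\E\big[\hat s\,Y\phi(Y)\big]\ge c_0\,\E\Big[|Y|\sqrt{N_q(Y)}\Big],
\end{equation}
with an absolute constant $c_0>0$ that does not depend on $r$.

Condition on $Y=y$ and put $u_k=2^{-k}y$, so that $\E[\cos\omega_{k,b}y]=1/(1+u_k^2)$. The three families $b=1,2,3$ are now independent. Hence
\begin{equation}\label{product}
\E\big[\hat s\,y\,\phi(y)\mid\hat k\big]=y\,\chi(u_{\hat k})\,|\hat\cB|^{-1/2}\sum_{k\in\hat\cB}\frac{u_k^2}{1+u_k^2},
\end{equation}
where $\chi(u)=\int_0^\infty\big(2\Phi(\kappa\sin wu)-1\big)\e^{-w}\rd w$. The function $\chi$ is odd and continuous. It is positive for $u>0$, because the contributions of successive half-periods alternate in sign and strictly decrease in size. So the expression in Eq.~(\ref{product}) is never negative.

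Suppose that $N_q(y)\ge1$, and let $k_*=\lfloor\log_2|y|\rfloor$, which lies in $\cB_1\cup\cdots\cup\cB_q$. If $\hat k=k_*$, then $|u_{\hat k}|\in[1,2)$, $|\hat\cB|=N_q(y)$, and $|u_k|\ge1$ on $\hat\cB$. The expression in Eq.~(\ref{product}) is then at least $\frac12|y|\sqrt{N_q(y)}\,\min_{[1,2]}\chi$. It remains to bound $\P[\hat k=k_*]$ from below.

Let $\vartheta=3\kappa/10$ and $L=\vartheta^{-1}\log2$. The $\xi_k$ are independent. Their means are at least $\vartheta$ for $k\ge k_*+2$, and at most $-\vartheta$ for $k\le k_*-1$. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $1+\kappa^2\le2$. So $\E[\e^{-\vartheta\xi_k}]\le1$ in the first range and $\E[\e^{\vartheta\xi_k}]\le1$ in the second. By the maximal inequality for non-negative supermartingales, each of the events
\[
\{\xi_{k_*+2}+\cdots+\xi_k>-L\text{ for all }k\ge k_*+2\},\quad
\{\xi_k+\cdots+\xi_{k_*-1}<L\text{ for all }k<k_*\}
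\]
has probability at least $1/2$. Each of the events $\{\xi_{k_*+1}>L\}$ and $\{\xi_{k_*}<-L\}$ has probability at least $\Phi(-L-2\kappa)$. Conditions on indices outside $\cB_1\cup\cdots\cup\cB_q$ are omitted. The four events are independent, and together they force $\hat k=k_*$. This proves Eq.~(\ref{gain}).

\medskip\noindent\emph{Step 5: the second term.}
Let $\kappa_{k,b}\le\kappa$ be $\kappa$ times the square root of the fraction of the active window of $(k,b)$ that has elapsed by time $t$. It vanishes for $k<j+r$, because $q\le Q$. By Bayes' formula, $\gamma_t(\mathrm dy')$ is proportional to $\e^{\ell(y')}\gamma(\mathrm dy')$, where
\[
\ell(y')=\frac{y'(Y+N)}{S^2}-\frac{y'^2}{2S^2}+\sum_{k,b}\kappa_{k,b}\big\langle\e^{\ii\omega_{k,b}y'},\ \kappa_{k,b}\e^{\ii\omega_{k,b}Y}+G'_{k,b}\big\rangle .
\]
Here $\langle\cdot,\cdot\rangle$ is the scalar product of $\R^2$, and the $G'_{k,b}$ are the normalised noise increments up to time $t$, which are again independent standard Gaussian vectors. The quadratic terms of the periodic coordinates do not depend on $y'$ and have been dropped. Jensen's inequality, applied to the normalising constant, gives
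\[
\gamma_t(\mathrm dy')\le\exp\Big(\ell(y')-\int\ell\rd\gamma\Big)\,\gamma(\mathrm dy').
\]
We take the expectation of this exponential given $Y$ and the frequencies. It factorises. The first two terms of $\ell$ contribute
\[
\exp\left(\frac{(y'-\E[Y])\,Y}{S^2}+\frac{(y'-\E[Y])^2+\E[Y^2]-y'^2}{2S^2}\right)\le\e^2 .
\]
For the coordinate $(k,b)$, let $\Delta=|\e^{\ii\omega_{k,b}y'}-\int\e^{\ii\omega_{k,b}y}\gamma(\mathrm dy)|$. Then $\Delta\le\min(2,\omega_{k,b}\Lambda)$, where $\Lambda=|y'|+\E|Y|$. This coordinate contributes at most $\exp(\kappa_{k,b}^2(\Delta+\Delta^2/2))\le\exp(2\kappa_{k,b}^2\Delta)$. Put
\[
\Gamma(y')=\sum_{k\in\cB_1\cup\cdots\cup\cB_Q}\ \sum_{b=1}^3\min(2,\omega_{k,b}\Lambda),\qquad
\phi_q(y')=\sum_{k\in\cB_q}\min(2,\omega_{k,3}\Lambda).
\]
Since $\phi\le\phi_q$, and $\phi_q$ is random only through the frequencies, we obtain
\[
\E\Big[|Y|\int\phi\rd\gamma_t\Big]\le\mathrm{err}_q:=\e^2\,\E|Y|\int\E\Big[\phi_q(y')\,\e^{2\kappa^2\Gamma(y')}\Big]\gamma(\mathrm dy').
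\]

We now sum over $q\le Q$, using $\sum_{q\le Q}\phi_q\le\Gamma$. The bound $\e^a\le1+2a$ on $[0,1]$ and Jensen's inequality give
\[
\E\big[\exp\big(4\kappa^2\min(2,\omega_{k,b}\Lambda)\big)\big]\le\exp\big(8\kappa^2\min(2,2^{-k}\Lambda)\big).
\]
Furthermore, $\min(2,a)\le5\log\frac{1+a}{1+a/2}$ for $a\ge0$. Indeed, the right-hand side is concave and increasing, vanishes at $0$, and exceeds $2$ at $a=2$. The sum over $k\ge j+r$ thus telescopes, and
\[
\E\big[\e^{4\kappa^2\Gamma}\big]\le\big(1+2^{-j-r}\Lambda\big)^{120\kappa^2}=1+2^{-j-r}\Lambda .
\]
From $2a\e^a\le\e^{2a}-1$ for $a\ge0$, we deduce that $\E[\Gamma\e^{2\kappa^2\Gamma}]\le30\cdot2^{-j-r}\Lambda$. Since $\int\Lambda\rd\gamma=2\E|Y|$, $\E|Y|\le2V$ and $2^{-j}\le2/V$,
\begin{equation}\label{error}
\sum_{q\le Q}\mathrm{err}_q\le480\,\e^2\,2^{-r}\,V .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
If $RV<|y|\le S$, then
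\[
\sum_{q\le Q}N_q(y)\ge\log_2\big(2^{-r}|y|/V\big)\ge\tfrac12\log(4|y|/V),
\]
where the second inequality uses $R=4^{r+1}$. A sum of square roots is at least the square root of the sum. So Eq.~(\ref{heavy}) gives $\sum_{q\le Q}\E[|Y|\sqrt{N_q(Y)}]\ge V/12$. We integrate Eq.~(\ref{split}) over the windows $2q$, $q\le Q$, and insert Eqs.~(\ref{gain}) and (\ref{error}):
\[
\E\left[\int_0^1\sigma_t\rd t\ \Big|\ X_0=x\right]\ge\kappa\sqrt\delta\,\Big(\frac{c_0}{12}-480\,\e^2\,2^{-r}\Big)V(\pi_x).
\]
Fix $r$ so that the bracket is at least $c_0/24$. Since $\sqrt\delta=1/(2\sqrt n)$, integrating over the heavy atoms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Both ratios are non-decreasing in $l$ and $m$, and $\rho\le\rho_G$. So the lower bounds follow from Examples \ref{exl} and \ref{exm}. The ratio $\MBB/\IB$ is invariant under affine maps, since the driver can be rescaled with the measures. Proposition \ref{exact} therefore gives $\rho(l,2)\le\sqrt l$. For the second upper bound, we apply Proposition \ref{general} to an optimal coupling in Eq.~(\ref{static}), for which $\lfloor\log_2V(\pi_x)\rfloor$ takes at most $l$ values. The third upper bound is Proposition \ref{gaussupper}, and the last assertion follows from Proposition \ref{gauss}.
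\end{proof}

\section{The ratios for empirical measures}\label{empirical}
The examples of Section \ref{lower} have very uneven weights, whereas the algorithm of \cite{KM} is designed for empirical measures. Equal weights do not improve the order of the Gaussian ratio when $m=l$. For arbitrary drivers, they improve it exponentially.

\begin{coro}
Let $l\ge2$.
\begin{enumerate}
\item The supremum of $\MBB(\mu,\nu)/\IB_G(\mu,\nu)$ over distinct $\mu\le_{\mathrm{cx}}\nu$, each uniform on $l$ points, lies between $\sqrt{\lfloor l/2\rfloor/2}$ and $C\sqrt l$.
\item If $\mu$ is uniform on $l$ points and $\nu\ge_{\mathrm{cx}}\mu$ is compactly supported, then $\MBB(\mu,\nu)\le C\sqrt{\log l}\;\IB(\mu,\nu)$.
\end{enumerate}
\end{coro}
\begin{proof}
\begin{enumerate}
\item The upper bound is part of Theorem \ref{main}. For the lower bound, let $l=2n$, take $p_1,\ldots,p_n$ as in Eq.~(\ref{separated}), and put $a_k=1/U(p_k)$. Choose disjoint intervals $[y_k,y_k+a_k]$. Let $\nu$ be uniform on their endpoints, and let $\mu$ be uniform on the points $y_k+p_ka_k$ and $y_k+(1-p_k)a_k$. Splitting each atom of $\mu$ between the endpoints of its interval defines a martingale coupling $\pi$.

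This coupling shows that $\int|y-z|\,\nu(\mathrm dy)=\int|x-z|\,\mu(\mathrm dx)$ for every atom $z$ of $\nu$. By the equality case of Jensen's inequality, no martingale coupling moves mass across such a point. So $\pi$ is the only martingale coupling, and $\MBB(\mu,\nu)=1$. By Proposition \ref{gauss} and Eqs.~(\ref{psi}) and (\ref{separated}),
\[
\IB_G(\mu,\nu)\le\frac1n\Big\lVert\sum_k\psi_{p_k}\Big\rVert_2\le\sqrt{2/n+\ee}.
\]
For $l=2n+1$, we add a common atom to $\mu$ and $\nu$ outside the intervals. By the same argument, it does not move, and both values are multiplied by $2n/l$.

\item Let $\pi$ be optimal in Eq.~(\ref{static}), and let $V_*=\max_xV(\pi_x)$, which we may assume to be positive. Then $\MBB(\mu,\nu)\ge V_*/l$. So the atoms with $V(\pi_x)<V_*/(2l)$ contribute at most half of the MBB value. On the remaining atoms, $\lfloor\log_2V(\pi_x)\rfloor$ takes at most $\log_2(2l)+2$ values, and Proposition \ref{general} applies.\qedhere
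\end{enumerate}
\end{proof}

\section{Conclusion}
We have identified two reasons why FAMs fall short of the MBB value for finitely supported measures on the line. A Gaussian driver spends its time on one scale after another, and the worst-case loss is then of order $\sqrt{l+m}$. A driver that discloses its own past can serve all the scales of the terminal measure together, which removes the dependence on $m$. What remains is due to the independence of the noise from $X_0$, which is part of the definition of a RAP. In the worst case, this costs a factor of order $\sqrt l$, and exactly $\sqrt l$ for a two-point terminal measure.

These results compare optimal values. They do not estimate the distance between the optimal couplings. We have not determined the best constants for $m>2$ or for Gaussian drivers, and we do not know whether the bound $\sqrt{\log l}$ for empirical initial measures is sharp.

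\end{document}
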